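# Messages of Polylogarithmic Dimension Stabilize the Distributed Integral Action on Anonymous Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Gradient Tracking contains an integrator on which no feedback acts, so its optimal equilibrium is not asymptotically stable. We ask how many real numbers $N$ anonymous agents, running a continuous time-invariant rule, must broadcast per iteration for the whole network to have a globally asymptotically stable optimal equilibrium point. The costs are defined on $\mathbb R^d$, have Lipschitz gradients, and have a strongly convex sum. For $N$ a power of two and uniform weights, we prove that at least $d\log_2N$ numbers are necessary on the directed ring, and at least half as many on the undirected ring, whatever the local memory. Conversely, we make the Gradient Tracking globally exponentially and input-to-state stable by a low-gain, piecewise linear feedback. It uses $O(d\log^2N)$ numbers on every connected undirected network, and $O(d\log N)$ on directed rings. Nonsmoothness is essential: on rings, exponential stability with a continuously differentiable rule requires $\Omega(dN)$ numbers.**

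***Index Terms*— Distributed optimization, Gradient Tracking, Integral control, Anonymous networks, Input-to-state stability**

## I. Introduction

An integral action is robust because it sits inside a stable feedback loop. Notarnicola, Bin, Marconi and Notarstefano [1] showed that the Gradient Tracking is a distributed integral action. They also pointed out that one of its modes is only marginally stable. As a result, the algorithm must be initialized on a subspace, and an arbitrarily small persistent error can make it diverge. Their controller is linear and has one state per agent and decision variable. This leaves open whether a richer controller, possibly nonlinear, can stabilize the entire state, and at what price.

If one agent is singled out, it can serve as a reference for the others. The difficulty arises when all agents run the same rule, as they do in the Gradient Tracking. For such agents, we measure the price by the dimension of the transmitted messages.

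We first prove that no continuous time-invariant algorithm with messages of bounded dimension can succeed on all rings. The dimension must grow at least like $d\log N$. The obstruction is topological, and it applies even if the algorithm is tailored to the network.

We then show that the price is not much higher than this. On every connected undirected network, dimension $O(d\log^2N)$ suffices for global exponential stability and input-to-state stability (ISS) relative to a point. On directed rings, we match the lower bound within a constant factor. Both constructions are nonsmooth. This is unavoidable, since exponentially stable differentiable algorithms need dimension $\Omega(dN)$ on rings.

*Related Literature:* The Wang-Elia algorithm needs no initialization and is ISS relative to an unbounded set of equilibria, along which its state can drift [2]. The self-healing methods of [3] remove the initialization by exchanging the integrator and the Laplacian, at the cost of an internal state that grows. We use the same exchange in Section IV-A. Analogous trade-offs for average consensus are surveyed in [4].

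The structural results in [5]–[7] concern linear time-invariant dynamics. The lower bound of [8] covers nonlinear averaging algorithms, but it concerns convergence time and relies on linearization. Counting real-valued messages under smoothness assumptions goes back to [9]. Our lower bound needs continuity only. It combines the Borsuk-Ulam theorem with graph coverings [10] and with cut-and-paste arguments of the kind used for logarithmic lower bounds on *bits* in [11], [12]. Those bounds do not constrain the number of real variables.

Our upper bounds rest on new filters that compute the minimum of the agents' inputs exactly and are uniformly exponentially stable. The exact protocol of [13] uses as many registers as a bound on the diameter. The method of [14] is either uniformly stable and approximate, or exact without uniformity. Our filters need $O(\log^2N)$ registers on undirected networks. Halving a set of candidates or clusters is a classical idea [15], [16], but there it relies on identifiers and discontinuous decisions, and neither is available here.

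*Organization:* Section II sets up the problem and states the main result. Section III proves the lower bounds. Section IV constructs the stabilizing feedback, and Section V contains its stability analysis.

## II. Distributed Optimization With a Stable Equilibrium

### A. Consensus Optimization and the Gradient Tracking

A network of $N\ge3$ agents seeks the minimizer $\mathrm x_\star$ of $\sum_{i=1}^Nf_i$, where $f_i:\mathbb R^d\to\mathbb R$ is known only to agent $i$. We fix constants $0<\mu\le1\le L$.

*Assumption 2.1:* Each $\nabla f_i$ is $L$-Lipschitz, and $\frac1N\sum_if_i$ is $\mu$-strongly convex.

A *network* $\mathcal G$ is a fixed strongly connected digraph, together with a row stochastic matrix $R$ and a column stochastic matrix $C$. Agent $i$ receives messages from a set $\mathcal N_i$ of other agents. The entries $r_{ij}$ and $c_{ij}$ are positive exactly when $j\in\mathcal N_i\cup\{i\}$. The network is *undirected* if $j\in\mathcal N_i$ implies $i\in\mathcal N_j$; its weights need not be symmetric. We denote by $\vec{\mathcal R}_N$ and $\mathcal R_N$ the directed and the undirected ring with uniform weights.

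Let $\pi_R$ and $\pi_C$ be the positive vectors with unit sum such that $\pi_R^\top R=\pi_R^\top$ and $C\pi_C=\pi_C$. We stack local variables as rows, and $\nabla\mathbf F(x)$ has rows $\nabla f_i(x_i)$. The symbol $|\cdot|$ denotes the maximum norm.

In the coordinates of [1], the Gradient Tracking is

$$x^+=Rx-\gamma\nabla\mathbf F(x)+z,\qquad z^+=Cz-\gamma(C-I)\nabla\mathbf F(x).\tag{1}$$

The quantity $\mathbf 1^\top z$ is conserved, and this is the marginally stable mode. We use the following consequence of [1, Thm. 4.3], which is written there for $d=1$ and extends to any $d$ as explained in [1, Sec. IV].

*Lemma 2.2 ([1]):* There is $\gamma^\star>0$ such that, for every $\gamma\in(0,\gamma^\star)$, there is $T$ with the following property. Every solution of (1) with $\mathbf 1^\top z=0$ at least halves its distance from $(\mathbf 1\mathrm x_\star,\gamma\nabla\mathbf F(\mathbf 1\mathrm x_\star))$ in $T$ steps. The numbers $\gamma^\star$ and $T$ depend on the costs only through $\mu$ and $L$.

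### B. Anonymous Algorithms

Write $\omega_{ij}:=(r_{ij},c_{ij})$. An *algorithm* is a pair of maps $(\Psi,\Phi)$, common to all agents, with

$$y_i=\Psi(\xi_i,f_i,\omega_{ii}),\qquad(\xi_i^+,x_i)=\Phi\big(\xi_i,f_i,\omega_{ii},\{(\omega_{ij},y_j)\}_{j\in\mathcal N_i}\big).\tag{2}$$

Here $\xi_i\in\mathbb R^n$ is the state, $x_i\in\mathbb R^d$ is the estimate, and $y_i\in\mathbb R^m$ is the broadcast message. The last argument of $\Phi$ is a multiset. The maps may be designed for one given network, $n$ is arbitrary, and any local use of $f_i$ is allowed.

The lower bounds use only the costs

$$f_i(\mathrm x)=\tfrac12\|\mathrm x-b_i\|_2^2,\qquad b_i\in\mathbb R^d,\tag{3}$$

for which $\mathrm x_\star$ is the mean of the data $b=(b_1,\dots,b_N)$. We call an algorithm *continuous*, or $C^1$, if for these costs $\Psi$ and $\Phi$ have that property as functions of $\xi_i$, $b_i$ and the received messages.

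*Definition 2.3:* An algorithm is *stabilizing* on $\mathcal G$ if, for all costs satisfying Assumption 2.1, system (2) has a globally asymptotically stable equilibrium point $\xi^\star$ at which $x_i=\mathrm x_\star$ for all $i$. We denote by $m^\star(\mathcal G)$ the least message dimension $m$ of a continuous stabilizing algorithm on $\mathcal G$.

### C. Main Result

*Theorem 2.4:* Let $K:=\lfloor\log_2N\rfloor$.

1. If $N=2^K$, then $m^\star(\vec{\mathcal R}_N)\ge dK$ and $m^\star(\mathcal R_N)\ge dK/2$.
2. Every undirected network with $N$ agents satisfies $m^\star(\mathcal G)\le d(K+2)(2K+1)$.
3. For every $N$, $m^\star(\vec{\mathcal R}_N)\le d(3K+2)$.
4. Every network of diameter $D$ satisfies $m^\star(\mathcal G)\le d(D+2)$. For every $k\ge1$, some directed network of diameter at most $4k+1$ satisfies $m^\star(\mathcal G)\ge dk$.

The upper bounds are attained by first-order algorithms that are exponentially ISS. That is, if a disturbance $\delta_t$ is added to the update of the whole state, then

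$$|\xi_t-\xi^\star|\le c\,\varrho^{\,t}|\xi_0-\xi^\star|+c\max_{t'<t}|\delta_{t'}|,\tag{4}$$

where $c>0$ and $\varrho\in(0,1)$ depend on the network, the gains, $\mu$ and $L$.

The lower bounds are proved in Section III. The upper bounds follow from Theorem 4.2 and the filters of Sections IV-C and IV-D.

## III. A Topological Obstruction to Stability

### A. Doubling a Network

In this section, auxiliary networks may have loops and parallel edges. Each edge delivers one message to its head.

Consider a network with a list of $q$ *roots* $a_1,\dots,a_q$, not necessarily distinct. Choose some edges whose tails are roots, and call them *crossed*. The corresponding *doubling* is defined as follows.

- Each node $i$ gives two nodes $(i,+)$ and $(i,-)$.
- Each uncrossed edge $j\to i$ gives the edges $(j,s)\to(i,s)$, for $s=\pm$.
- Each crossed edge $j\to i$ gives the edges $(j,s)\to(i,-s)$, for $s=\pm$.
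- All weights are copied. The new roots are $(a_1,s_1),\dots,(a_q,s_q)$, for any choice of signs.

*Theorem 3.1:* If the network $\mathcal G$ is obtained by $k$ successive doublings with $q$ roots, then $m^\star(\mathcal G)\ge dk/q$.

Before giving the proof in Section III-B, we derive the lower bounds of Theorem 2.4.

Number the nodes of a ring of size $N'$ from $0$ to $N'-1$, and identify $(i,+)$ with $i$ and $(i,-)$ with $i+N'$. For the directed ring, take the root $N'-1$ and cross the edge from $N'-1$ to $0$. For the undirected ring, take the roots $0$ and $N'-1$, and cross that edge together with its opposite. In both cases we obtain the ring of size $2N'$, and its roots can be chosen in the same way. Starting from one node with one loop, respectively two loops, we obtain Item 1.

For Item 4, start from the complete digraph on $\{a,p_0,\dots,p_k\}$, with uniform weights and root $a$. Call each copy of this node set a *block*. At step $l=1,\dots,k$, cross the edge from the root to the node $p_l$ of its block. The $2^k$ resulting blocks are joined along a tree of diameter $2k-1$.

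The nodes $a$ of adjacent blocks reach each other in two steps. Within a block, every node reaches $a$ in at most one step, and $a$ reaches every node in at most two steps through $p_0$. The diameter is therefore at most $1+2(2k-1)+2=4k+1$.

### B. Proof of Theorem 3.1

Let $\mathcal G_0,\dots,\mathcal G_k=\mathcal G$ be the successive networks, and fix a continuous stabilizing algorithm on $\mathcal G$. It can be run on every $\mathcal G_l$, because a node and its copies see the same weights. We use the costs (3). For $l\ge1$, the exchange $\tau_l:(i,s)\mapsto(i,-s)$ is a symmetry of $\mathcal G_l$.

*Step 1: uniqueness at every level.* We claim that, on each $\mathcal G_l$ and for each $b$, there is exactly one equilibrium, and that its estimates equal the mean of $b$. This holds for $l=k$.

Suppose it holds for $l$. Take data on $\mathcal G_{l-1}$ and duplicate them on $\mathcal G_l$, which preserves the mean. Duplication of states is a bijection between the equilibria on $\mathcal G_{l-1}$ and the $\tau_l$-invariant equilibria on $\mathcal G_l$. The equilibrium on $\mathcal G_l$ is unique, hence $\tau_l$-invariant. The claim follows for $l-1$.

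*Step 2: continuity.* Let $\varphi_b$ be the update map on $\mathcal G_k$, and let $\xi(b)$ be its equilibrium. Fix $b_0$, and let $B$ be any closed ball centered at $\xi(b_0)$.

Global asymptotic stability of a continuous map implies uniform convergence on compact sets. Hence, for some $T$, the map $\varphi_{b_0}^T$ sends $B$ into the concentric ball of half the radius. For $b$ near $b_0$, it follows that $\varphi_b^T(B)\subset B$. Thus $\xi(b)=\lim_{t\to\infty}\varphi_b^{tT}(\xi(b_0))\in B$, and $\xi(\cdot)$ is continuous.

*Step 3: an odd map.* For $v=(v_1,\dots,v_k)\in\mathbb R^{dk}$, define data $\beta^l(v)$ on $\mathcal G_l$ by

$$\beta^0=0,\qquad\beta^l_{(i,s)}=s\,\big(\beta^{l-1}_i+v_l\big).$$

These data are linear in $v$ and have zero mean. For $l\geq1$, they change sign under $\tau_l$. Let $Y_l(b)\in\mathbb R^{qm}$ list the messages of the roots of $\mathcal G_l$ at the equilibrium for the data $b$, and set

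$$\Delta_l(v):=Y_l(\beta^l(v))-Y_l(-\beta^l(v)).$$

We claim that, for $l\ge1$,

$$\Delta_l(v)=0\quad\Longrightarrow\quad v_l=0\ \text{ and }\ \Delta_{l-1}(v)=0.\tag{5}$$

Let $\xi$ be the equilibrium for $\beta^l(v)$. All its estimates are zero, and its image under $\tau_l$ is the equilibrium for $-\beta^l(v)$. Hence $\Delta_l(v)=0$ means that, at $\xi$, the two copies of each root of $\mathcal G_{l-1}$ send the same message.

We may therefore uncross all crossed edges without changing any received message. It follows that the restriction of $\xi$ to the nodes of sign $s$ is an equilibrium on $\mathcal G_{l-1}$. Its data are $s(\beta^{l-1}(v)+\mathbf 1v_l)$, and its estimates are still zero.

These data have mean $sv_l$, so Step 1 gives $v_l=0$. The two restrictions are then the equilibria for $\pm\beta^{l-1}(v)$. Their root messages coincide, so $\Delta_{l-1}(v)=0$. This proves (5).

*Step 4: conclusion.* By (5), the continuous odd map $\Delta_k:\mathbb R^{dk}\to\mathbb R^{qm}$ vanishes only at the origin. By the Borsuk-Ulam theorem [17], every continuous odd map from the unit sphere of $\mathbb R^{dk}$ to a Euclidean space of dimension less than $dk$ has a zero. Hence $qm\ge dk$. □

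*Remark 3.2:* Since only the costs (3) were used, the bound also applies to average consensus estimators with constant inputs. It covers every continuous exact algorithm of the form (2) whose closed loop is a contraction in some norm. It does not exclude stability of a *set* of equilibria, as in [2].

### C. Differentiable Algorithms

For differentiable algorithms, a much larger bound follows from an elementary count of the transmission zeros at $1$ that appear in [1, Sec. III] and [5, Lemma 5].

*Proposition 3.3:* Suppose that a stabilizing algorithm is $C^1$, and that its equilibrium for $b=0$ is exponentially stable. Then $m\ge d(N-1)$ on $\vec{\mathcal R}_N$, and $m\ge d\lfloor N/2\rfloor$ on $\mathcal R_N$.

*Proof:* The equilibrium for $b=0$ is unique, hence invariant under rotations. All agents thus have the same linearization

$$\begin{bmatrix}\xi_i^+\\x_i\end{bmatrix}=P_0\begin{bmatrix}\xi_i\\b_i\end{bmatrix}+P_1\sum_{j\in\mathcal N_i}\begin{bmatrix}\xi_j\\b_j\end{bmatrix},\qquad\operatorname{rank}P_1\le m.$$

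The Fourier basis decouples it into the systems $P_0+\nu P_1$, where $\nu$ ranges over the eigenvalues of the adjacency matrix. Let $Q(\nu):=P_0+\nu P_1-\operatorname{diag}(I_n,0)$.

At each eigenvalue, exponential stability makes the upper left block of $Q(\nu)$ invertible. Its Schur complement is the static gain from $b$ to $x$. By the implicit function theorem and optimality, this gain is $I_d$ at the Perron eigenvalue and $0$ at all the others.

So $\det Q$ is a nonzero polynomial of degree at most $m$. At each non-Perron eigenvalue, $Q$ has a kernel of dimension $d$, and $\det Q$ vanishes to order at least $d$. There are $N-1$, respectively $\lfloor N/2\rfloor$, distinct such eigenvalues. □

## IV. Stabilization as a Minimum-Sharing Problem

### A. Closing the Loop on the Integrator

If $w^+=Cw+\nabla\mathbf F(x)$, then $z:=\gamma(I-C)w$ obeys (1), and $\mathbf 1^\top z=0$ holds automatically. The marginal mode is now the component of $w$ along $\pi_C$, which does not affect $x$. We stabilize it by regulating $\min_iw_i$ to zero. This requires a filter that computes the minimum exactly and has no marginal mode of its own.

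*Definition 4.1:* A *min-filter with $p$ registers* is a globally Lipschitz system $\chi^+=\Xi_w(\chi)$, jointly in $(\chi,w)$, with local states $\chi_i\in\mathbb R^p$ and local inputs $w_i\in\mathbb R$, that has the following properties.

1. All agents apply the same rule to $(w_i,\chi_i)$ and to the multiset $\{(w_j,\chi_j)\}_{j\in\mathcal N_i}$.
2. For each constant $w$, there is an equilibrium $\chi^\circ(w)$ whose last register equals $\min w$ at every node.
3. There is $T$ such that, for all $\chi$ and $w$,
$$|\Xi_w^T(\chi)-\chi^\circ(w)|\le\tfrac12|\chi-\chi^\circ(w)|.\tag{6}$$

We run one min-filter for each of the $d$ columns of $w$, and collect their last registers in $u$. The proposed algorithm is

$$\begin{aligned}x^+&=Rx-\gamma\nabla\mathbf F(x)+\gamma(I-C)w,\\w^+&=Cw+\nabla\mathbf F(x)-\kappa u,\\\chi^+&=\Xi_w(\chi).\end{aligned}\tag{7}$$

Agent $i$ broadcasts $(x_i,w_i,\chi_i)$, so $m=d(p+2)$.

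*Theorem 4.2:* Let Assumption 2.1 hold. For every min-filter and every $\gamma\in(0,\gamma^\star)$, there is $\kappa^\star>0$ such that (7) is stabilizing and satisfies (4) for all $\kappa\in(0,\kappa^\star)$. The number $\kappa^\star$ depends on the costs only through $\mu$ and $L$.

The proof is given in Section V-A. It remains to construct min-filters with few registers.

### B. Two Building Blocks

Our filters are *cascades*: the update of each register depends only on that register, on earlier ones, and on $w$. All updates are piecewise linear and globally Lipschitz. The next lemma allows us to analyze one register at a time.

*Lemma 4.3:* Consider a globally Lipschitz cascade. Suppose there is $T$, independent of $w$, with the following property: when $w$ is constant and the earlier registers are held at their equilibria, each register has an equilibrium and at least halves its distance from it in $T$ steps. Then the cascade satisfies (6), possibly with a larger $T$.

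For $\phi\in\mathbb R^N$, write $\operatorname{rng}\phi:=\max\phi-\min\phi$. The *range register* of $\phi$ is

$$\sigma_i^+=\max_{j\in\mathcal N_i}\max\{|\phi_i-\phi_j|,\ \lambda\sigma_j\},\qquad\lambda:=1-\tfrac1{2N}.$$

This update is a $\lambda$-contraction. Its equilibrium satisfies

$$\frac{\operatorname{rng}\phi}{2N}\le\sigma_i\le\operatorname{rng}\phi\qquad\text{for all }i.\tag{8}$$

The upper bound is immediate. For the lower bound, some edge has $|\phi_i-\phi_j|\ge\operatorname{rng}\phi/N$. This value reaches every node attenuated by a factor no smaller than $\lambda^N\ge1/2$.

The second block is a Bellman-Ford iteration with a lower saturation. A *latch* with input $g\in\mathbb R^N$, floor $\ell\in\mathbb R^N$, and a cost $\rho_{ij}$ on each edge $j\to i$ is the register

$$h_i^+=\min\Big\{g_i,\ \max\Big\{\ell_i,\ \min_{j\in\mathcal N_i}(h_j+\rho_{ij})\Big\}\Big\}.\tag{9}$$

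For $\rho\ge0$, let $(\mathcal L_\rho g)_i$ be the minimum of $g_j$ plus the cost of a walk from $j$ to $i$, over all nodes $j$ and all walks, including the empty one. The vector $h^\circ=\mathcal L_\rho g$ satisfies

$$h_i^\circ=\min\Big\{g_i,\ \min_{j\in\mathcal N_i}(h_j^\circ+\rho_{ij})\Big\}.\tag{10}$$

Two further properties follow from the definition.

**L1.** For all $i$, $\min g\le(\mathcal L_\rho g)_i\le g_i$. In particular, the minimum is preserved.

**L2.** If a walk of zero cost leads from $j$ to $i$, then $(\mathcal L_\rho g)_i\le g_j$.

*Lemma 4.4:* Let $\rho\ge0$, let $\max\ell\le\min g$, and let $J\ge1$ be an integer. Suppose that every directed cycle has cost at least $(\max\mathcal L_\rho g-\min\ell)/J$. Then every solution of (9) equals $\mathcal L_\rho g$ from step $JN+1$ on.

Lemmas 4.3 and 4.4 are proved in Section V-B.

### C. A Min-Filter for Undirected Networks

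By **L2**, a latch transports values without loss along edges of zero cost. These edges must not form cycles, because a cycle of zero cost could store a spurious value forever. We therefore orient the graph by distance from a set of nodes selected by the data.

At each stage there are two candidate sets: the nodes with low values, and the nodes that low values have not yet reached. One of them meets at most half of the clusters formed so far. The agents do not decide which one. They route values through both, and only the analysis makes the choice.

Set $\phi^0=\phi^1=w$, and let $E_0$ be the identity. For $k=1,\dots,K$, stage $k$ consists of the following registers.

*(a) Scale.* Let $\sigma^k$ be the range register of $\phi^k$. Define

$$\varepsilon_i^k:=\sigma_i^k/(2N),\qquad\ell^k:=\phi^k-2N\sigma^k.$$

*(b) Potentials.* Let $\psi^{k,1}$ be a latch with input $\phi^{k-1}$ and floor $\ell^k$. Let $\psi^{k,2}$ be a latch with input $-\phi^k$ and floor $-\phi^k-2N\sigma^k$. In both latches, every edge entering $i$ has cost $\varepsilon_i^k$. For $r=1,2$, define the reduced costs and their reversals by

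$$\rho^{k,r}_{ij}:=\psi_j^{k,r}+\varepsilon_i^k-\psi_i^{k,r},\qquad\bar\rho^{k,r}_{ij}:=\rho^{k,r}_{ji}.$$

Agent $i$ can compute both from its own state and the message of $j$. The reversal uses the assumption that the network is undirected.

*(c) Transport.* Define

$$E_k:=\mathcal L_{\rho^{k,1}}\,\mathcal L_{\rho^{k,2}}\;E_{k-1}\;\mathcal L_{\bar\rho^{k,1}}\,\mathcal L_{\bar\rho^{k,2}}.\tag{11}$$

This is a composition of $4k$ operators. Implement it by a chain of $4k$ new latches with input $\phi^k$, and call the last latch $\phi^{k+1}$. A latch whose costs come from stage $l\le k$ uses the floor $\ell^l$.

Stage $k$ has $3+4k$ registers, so the total is $p=2K^2+5K$.

*Theorem 4.5:* On every undirected network with $N$ agents, this cascade is a min-filter with output $\phi^{K+1}$.

Since $p+2=(K+2)(2K+1)$, Theorems 4.2 and 4.5 give Item 2 of Theorem 2.4.

*Proof:* All signals below are taken at equilibrium, and $M_k:=\operatorname{rng}\phi^k$.

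*Step 1: convergence.* We proceed along the cascade and check that Lemma 4.4 applies to each latch with $J=4N^2(2N+1)$. By **L1**, every $\phi^k$ already constructed has minimum $\min w$, and $\phi^k\le\phi^{k-1}$. By (8),

$$\frac{M_k}{4N^2}\le\varepsilon_i^k\le\frac{M_k}{2N},\qquad M_k\le2N\sigma_i^k\le2NM_k.\tag{12}$$

Consider a potential $\psi^{k,r}$, and denote its input by $g$. By (12), the entries of its floor lie between $\min g-2NM_k$ and $\min g$. Every node is reached from a minimizer of $g$ along at most $N-1$ edges. Hence

$$\max\psi^{k,r}\le\min g+\frac{N-1}{2N}M_k.\tag{13}$$

Every cycle costs at least $M_k/(4N^2)$, so Lemma 4.4 applies.

By (10), the reduced costs are nonnegative. Along a cycle the potentials cancel. Hence every cycle costs at least $M_k/(4N^2)$ under both $\rho^{k,r}$ and $\bar\rho^{k,r}$.

Now consider a transport latch of stage $k$ whose costs come from stage $l\le k$. By **L1**, its input $g$ satisfies $\min g=\min w$ and $g\le\phi^k\le\phi^l$. Therefore $\max\ell^l\le\min g$ and $\max g-\min\ell^l\le(2N+1)M_l$, and Lemma 4.4 applies again.

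These verifications include the case of zero range. Lemma 4.3 now gives (6), and $\phi^{k+1}=E_k\phi^k$ for $k=0,\dots,K$.

*Step 2: halving.* If $M_k=0$ for some $k\le K$, then **L1** gives $\phi^{K+1}=\mathbf 1\min w$, and we are done. Assume therefore that $M_1,\dots,M_K>0$.

We construct partitions $\mathcal P_0,\dots,\mathcal P_K$ of the nodes such that $\mathcal P_k$ has at most $N/2^k$ parts and

$$(E_kg)_i\le g_j\quad\text{for all }g\in\mathbb R^N\text{ and all }i,j\text{ in the same part of }\mathcal P_k.\tag{14}$$

Let $\mathcal P_0$ consist of singletons, and suppose that $\mathcal P_{k-1}$ has been constructed. Define

$$S_1:=\{i:\psi_i^{k,1}=\phi_i^{k-1}\},\qquad S_2:=\{i:\psi_i^{k,2}=-\phi_i^k\}.$$

By (13), for all $j\in S_1$ and $i\in S_2$,

$$\phi_j^{k-1}<\min w+\tfrac12M_k<\phi_i^k=(E_{k-1}\phi^{k-1})_i.$$

In view of (14) for $k-1$, no part of $\mathcal P_{k-1}$ meets both $S_1$ and $S_2$. Hence there is $r\in\{1,2\}$ such that $S_r$ meets at most half of the parts.

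If $i\notin S_r$, then (10) gives a neighbor $j$ with $\rho_{ij}^{k,r}=0$. This neighbor has strictly smaller potential, because $\varepsilon_i^k>0$. Iterating, we find for every node $i$ a node $o(i)\in S_r$ and a walk of zero $\rho^{k,r}$-cost from $o(i)$ to $i$. The reversed walk has zero $\bar\rho^{k,r}$-cost.

Put $i$ and $j$ in the same part of $\mathcal P_k$ when $o(i)$ and $o(j)$ lie in the same part of $\mathcal P_{k-1}$. This at least halves the number of parts. For such $i$ and $j$, and for $g':=\mathcal L_{\bar\rho^{k,1}}\mathcal L_{\bar\rho^{k,2}}g$, we have

$$(E_kg)_i\le(E_{k-1}g')_{o(i)}\le g'_{o(j)}\le g_j.$$

The middle inequality is (14) for $k-1$. Each of the other two uses **L2** for the factor with index $r$ and **L1** for the remaining factor. This proves (14) for $k$.

*Step 3: conclusion.* Since $N/2^K<2$, the partition $\mathcal P_K$ has a single part. By (14) and **L1**, $\phi^{K+1}=E_K\phi^K=\mathbf 1\min w$. □

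### D. Min-Filters for Directed Networks

On any network of diameter $D$ we can use the cascade of [13]. Its first register takes the minimum of $w$ over $\mathcal N_i\cup\{i\}$, and each further register does the same with its predecessor. With $D$ registers, it reaches its equilibrium in $D$ steps and outputs $\min w$. This gives the upper bound in Item 4 of Theorem 2.4.

On the directed ring, where $\mathcal N_i=\{i-1\}$, far fewer registers suffice. We use $K$ identical stages in series, the first of which has input $w$. A stage with input $\phi$ consists of the range register $\sigma$ of $\phi$ and of two latches, both with floor $\phi-2N\sigma$:

- the latch $\eta$ has input $\phi$ and costs $\alpha_i:=\max\{\phi_{i-1}-\phi_i,0\}$;
- the output latch $\phi'$ has input $\eta$ and costs $\alpha_i':=\max\{\phi_i-\phi_{i-1},0\}$.

*Theorem 4.6:* On the directed ring, this cascade is a min-filter with $3K$ registers.

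Together with Theorem 4.2, this gives Item 3 of Theorem 2.4.

*Proof:* The only cycle has cost $\sum_i\alpha_i=\sum_i\alpha_i'\ge\operatorname{rng}\phi$. By (8), Lemma 4.4 applies to both latches with $J=2N+1$. Lemma 4.3 then gives (6). At equilibrium, $\phi'\le\eta\le\phi$ and

$$\eta_i=\min\{\phi_i,\eta_{i-1}+\alpha_i\},\qquad\phi_i'=\min\{\eta_i,\phi_{i-1}'+\alpha_i'\}.\tag{15}$$

Let $\operatorname{sc}(\phi)$ be the number of sign changes in the cyclic sequence of nonzero increments $\phi_i-\phi_{i-1}$. It is zero if $\phi$ is constant. Otherwise it is even and lies between $2$ and $N$. We claim that $\operatorname{sc}(\phi')\le\operatorname{sc}(\phi)/2$.

If $\phi$ is constant, then $\phi'=\phi$. Otherwise, split the increments into $\operatorname{sc}(\phi)/2$ arcs. Each arc is a *descent* of nonpositive increments followed by an *ascent* of nonnegative ones. By (15), $\phi'$ is nonincreasing on a descent. On an ascent, $\eta$ is constant and $\phi'$ is nondecreasing.

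We show that $\phi'$ is monotone on each arc. If it is constant on the descent, it is nondecreasing on the arc. Otherwise, $\phi_i'<\phi_{i-1}'$ at some step of the descent. Then $\phi_i'=\eta_i<\eta_{i-1}$, which forces $\eta_i=\phi_i$. By (15), the equalities $\phi'=\eta=\phi$ persist until the end of the descent. On the following ascent, $\phi'$ stays equal to the constant $\eta$. So $\phi'$ is nonincreasing on the arc.

Hence $\phi'$ has at most one sign change per arc, which proves the claim. After $K$ stages there are at most $N/2^K<2$ sign changes. The output is thus constant, and by **L1** it equals $\min w$. □

## V. Stability Analysis

### A. Proof of Theorem 4.2

Minima are taken columnwise. The letter $c$ denotes constants that do not depend on $\kappa$ and that depend on the costs only through $\mu$ and $L$.

*Step 1: the equilibrium.* Let $x^\star:=\mathbf 1\mathrm x_\star$. Since $\mathbf 1^\top\nabla\mathbf F(x^\star)=0$, the equation $(I-C)w=\nabla\mathbf F(x^\star)$ is solvable. Each column of its solution is determined up to a multiple of the positive vector $\pi_C$. Hence exactly one solution $w^\star$ satisfies $\min w^\star=0$. The point $\xi^\star:=(x^\star,w^\star,\chi^\circ(w^\star))$ is an equilibrium of (7).

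The map $\chi^\circ$ is globally Lipschitz. Indeed, (6) gives

$$|\chi^\circ(w)-\chi^\circ(w')|\le|\Xi_w^T(\chi^\circ(w))-\Xi_{w'}^T(\chi^\circ(w))|+\tfrac12|\chi^\circ(w)-\chi^\circ(w')|,$$

and the first term on the right is at most $c|w-w'|$.

*Step 2: error coordinates.* Let $\tilde x:=x-x^\star$, $\tilde w:=w-w^\star$ and $\theta:=\pi_R^\top\pi_C\in(0,1]$. Define

$$\zeta:=\big(\tilde x,\ \gamma(I-C)\tilde w\big),\qquad s:=\theta^{-1}\pi_R^\top(\gamma^{-1}\tilde x+\tilde w),\qquad e:=\chi-\chi^\circ(w).$$

The linear expression $\tilde w-\pi_Cs$ vanishes when $\zeta=0$, so $|\tilde w-\pi_Cs|\le c|\zeta|$. Consequently, $\Sigma:=|\zeta|+|s|+|e|$ is bounded above and below by constant multiples of $|\xi-\xi^\star|$.

Let $\varphi$ be the map (1), written in error coordinates and restricted to $\mathbf 1^\top z=0$. Substitution in (7) gives

$$\begin{aligned}\zeta^+&=\varphi(\zeta)-\big(0,\ \gamma\kappa(I-C)u\big),\\s^+&=s-\kappa\theta^{-1}\pi_R^\top u,\\w^+-w&=\nabla\mathbf F(x)-\nabla\mathbf F(x^\star)-(I-C)\tilde w-\kappa u.\end{aligned}\tag{16}$$

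Set $G(s):=\min(w^\star+\pi_Cs)$ and $\underline\pi:=\min_i\pi_{C,i}$. Each component of $G$ depends only on the corresponding component of $s$, vanishes at zero, and has slopes in $[\underline\pi,1]$. Therefore, for $\kappa\le\theta$,

$$|s-\kappa\theta^{-1}G(s)|\le(1-\kappa\underline\pi)|s|,\qquad|u-\mathbf 1G(s)|\le c(|\zeta|+|e|).\tag{17}$$

In particular, $|u|\le c\Sigma$.

*Step 3: a Lyapunov function.* Take $T$ for which both Lemma 2.2 and (6) hold, for instance a common multiple of the two horizons. Define

$$V(\zeta):=\sum_{t=0}^{T-1}|\varphi^t(\zeta)|,\qquad U(\chi,w):=\sum_{t=0}^{T-1}|\Xi_w^t(\chi)-\chi^\circ(w)|.$$

Both functions are globally Lipschitz, with $|\zeta|\le V\le c|\zeta|$ and $|e|\le U\le c|e|$. Telescoping gives

$$V(\varphi(\zeta))-V(\zeta)\le-\tfrac12|\zeta|,\qquad U(\Xi_w(\chi),w)-U(\chi,w)\le-\tfrac12|e|.$$

Combining these bounds with (16) and (17), we find one constant $c_0\ge1$ such that, along (7),

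$$\begin{aligned}V^+-V&\le-\tfrac12|\zeta|+c_0\kappa\Sigma,\\U^+-U&\le-\tfrac12|e|+c_0|\zeta|+c_0\kappa\Sigma,\\|s^+|-|s|&\le-\kappa\underline\pi|s|+c_0\kappa(|\zeta|+|e|).\end{aligned}$$

Let $A:=2c_0+1$, $B:=(c_0(1+A)+1)/\underline\pi$ and $W:=U+AV+B|s|$. Then

$$W^+-W\le-\Big(\tfrac12-c_0\kappa(1+A+B)\Big)(|\zeta|+|e|)-\kappa|s|\le-\kappa\Sigma$$

whenever

$$\kappa<\kappa^\star:=\min\Big\{\theta,\ \frac1{2+2c_0(1+A+B)}\Big\}.$$

The function $W$ is globally Lipschitz in $\xi$ and satisfies $\Sigma\le W\le c\Sigma$. With an additive disturbance $\delta$, it follows that $W^+\le(1-\kappa/c)W+c|\delta|$. This gives (4), and global exponential stability when $\delta=0$. □

### B. Proofs of Lemmas 4.3 and 4.4

*Proof of Lemma 4.3:* Let $e_l(t)$ be the distance of register $l$ from its equilibrium. The earlier registers form a Lipschitz subsystem, so their errors grow by at most a constant factor in $T$ steps. Compare register $l$ with its evolution when the earlier registers are held at equilibrium. Lipschitz continuity gives

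$$e_l(T)\le\tfrac12e_l(0)+c\sum_{l'<l}e_{l'}(0),$$

with $c$ independent of $w$. The matrix of these inequalities is nonnegative and triangular, with diagonal entries $1/2$. Some power of it has norm at most $1/2$, which gives (6). □

*Proof of Lemma 4.4:* Let $h^\circ:=\mathcal L_\rho g$. The floor is inactive whenever all entries of $h$ are at least $\min g$. By (10), $h^\circ$ is therefore a fixed point of (9).

After one step, every solution satisfies $\mathbf 1\min\ell\le h\le g$. Since (9) is monotone in $h$, it suffices to bound the solutions starting from these two vectors.

Starting from $g$, the floor is never active. The Bellman-Ford iteration then reaches $h^\circ$ within $N-1$ steps.

Starting from $\mathbf 1\min\ell$, removing the floor can only lower the iterates. After $JN$ steps we thus have

$$h_i\ge\min\{h_i^\circ,\ \min\ell+\Gamma\},$$

where $\Gamma$ is the least cost of a walk with $JN$ edges. Such a walk splits into $J$ pieces of $N$ edges, and each piece contains a cycle. Hence $\Gamma\ge\max h^\circ-\min\ell$, and $h\ge h^\circ$. □

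## VI. Conclusions

We studied the cost of stabilizing the marginal mode of the distributed integral action with continuous, time-invariant, anonymous agents. In the worst case over undirected networks with at most $N$ agents, the message dimension lies between order $d\log N$ and order $d\log^2N$. On directed rings whose size is a power of two, it is $\Theta(d\log N)$. Exponential stability with differentiable rules requires dimension at least linear in $N$ on rings, so linearization overestimates the cost exponentially.

Our results concern message dimension only. The admissible gain $\kappa$, the convergence rate and the ISS gain given by our proofs deteriorate with $N$, and we have not optimized them. Two questions remain open: whether the second logarithm is needed on undirected networks, and whether polylogarithmic dimension suffices on all directed networks.
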